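# Last-Iterate Leakage of One-Bit Matrix Factorization: A k/log k Law in the Small-Step Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the locally private recommender of Shin, Kim, Shin and Xiao, each user sends one randomized bit in each of $k$ iterations, and the learning rate decays like $1/t$. We ask how many of these iterations can be seen in the final item profiles. With Gaussian noise and constant gradients, the final model leaks $(6/\pi^2+o(1))\log^2k$ iterations' worth of Kullback–Leibler divergence. We prove that with the binary mechanism it leaks $(C_*+o(1))\,k/\log k$, for an explicit constant $C_*\approx2.6$. The leak is carried by the iterations whose index has a large prime factor. The law holds when the mean number $\nu$ of reports per entry and iteration satisfies $\log^9k\le\nu=o(k^2)$. The Gaussian answer returns only when $\nu$ reaches order $k^2\log k$. We also give a lattice criterion for a schedule to leak no more than under Gaussian noise; learning rates rounded to powers of two meet it. The leakage formulas assume exact arithmetic, no item regularizer, and constant gradients, which is the small-step limit of the algorithm. They cover arbitrary users under a bounded total privacy budget. The $k/\log k$ law also covers arbitrary budgets when the other users' gradients vanish.

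**Index Terms**—Local differential privacy, Matrix factorization, Last-iterate privacy, Unit fractions.

## 1 Introduction

A recommender is trained once, and its model is then shipped to parties who never saw the training. Users therefore face two kinds of observer. The server sees every message, while an outsider sees only the final model and may learn much less.

Shin et al. [1] protect a user's items and ratings from both. In each iteration, every user reports a randomized sign for one random entry of her gradient, following Nguyen et al. [2]. The server takes a gradient step with a learning rate of order $1/t$. The privacy of the final item profile matrix $V$ is then bounded by composing all $k$ iterations. That bound is valid, but it charges the outsider for everything the server saw. *How many of the $k$ iterations does the final $V$ actually expose?*

There is a natural guess. The sum of many random signs is nearly Gaussian. With Gaussian noise and weights $1/t$, the noise of the first few iterations masks the later ones, and about $\log^2k$ iterations' worth of information remains. Linear-loss calculations of this kind are used as a heuristic for last-iterate privacy [6]. The examples in [6], [7] that defeat the heuristic by a wide margin use losses or data built for that purpose.

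We show that the guess is wrong by a factor of order $k/\log^3k$, already for linear losses. The final model is a sum $\sum_tS_t/t$ with integer vectors $S_t$. A prime $p>k/2$ divides only one denominator, so $S_p\bmod p$ can be read from the sum. The harder task is to show that almost all other iterations stay hidden.

Our contributions are the following.

- **We determine the leakage of the $1/t$ schedule, with its constant.** In the setting of the abstract, made precise in Section 3, the final model exposes $(C_*+o(1))k/\log k$ iterations, where
$$C_*=\sum_{y\ge1}\frac{G_y}{y(y+1)}\approx2.6,\qquad G_y=\frac{(\sum_{j\le y}1/j)^2}{\sum_{j\le y}1/j^2}.$$
The constant does not depend on the number of items or latent factors.
- **We locate the crowd size at which the noise becomes effectively Gaussian.** It is of order $k^2\log k$ reports per entry and iteration.
- **We give a criterion for safe schedules.** It asks that the integer relations among the learning rates be spanned by short vectors. As one consequence, changing each learning rate by a factor below two can move an outsider's advantage from $1-o(1)$ to $o(1)$.

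Section 2 recalls the algorithm and our tools, and Section 3 states the model. Section 4 proves the main results. Section 5 treats other schedules and regularization. Section 6 discusses earlier work, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Matrix Factorization with the Binary Mechanism

There are $n$ users, $m$ items and $d$ latent factors. We regard $V$ as a vector with $D=md$ entries. In iteration $t$ of [1, Algorithm 1], user $i$ has a clipped gradient $x_i\in[-1,1]^D$. She picks a uniform entry $c$ and draws a sign $b$ with mean $\eta x_{ic}$, where $\eta=\tanh(\epsilon/2k)$. Her *report* is $Z_{it}=b\,e_c$.

The server forms the *tally* $S_t=\sum_iZ_{it}\in\mathbb Z^D$ and sets
$$V^t=(1-2\lambda_v\gamma_t)V^{t-1}-\gamma_t\frac{D}{n\eta}S_t. \tag{1}$$
Write $\gamma_t=\gamma w_t$, where $w_t>0$ and $\max_tw_t=1$. If $\lambda_v=0$ and $V^0$ is public, releasing $V^k$ is equivalent to releasing
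$$W=\sum_{t\le k}w_tS_t .$$
The same holds for [1, Algorithm 2], with $x_i$ the clipped projected gradient, because the pseudo-inverse applied there is injective.

TABLE 1. Notations

| Notation | Meaning |
|---|---|
| $\nu=n/D$ | mean number of reports per entry and iteration |
| $T$, $h$ | a block of iterations and its size |
| $W_T$ | $\sum_{t\in T}w_tS_t$, with the weights rescaled to have maximum 1 |
| $A,\ B,\ G$ | $\sum_{t\in T}w_t,\ \ \sum_{t\in T}w_t^2,\ \ A^2/B$ |
| $M$ | $\nu h$ |

Note that $1\le B\le A$ and $1\le G\le h$. Logarithms are natural. The symbols $C$ and $c_0$ denote positive absolute constants that may change from line to line.

### 2.2 Tools

We use data processing, convexity and additivity of KL divergence, the bound $\mathrm{KL}\le\chi^2$, and the variational inequality
$$\mathrm{KL}(P\|Q)\ge\mathbb E_PF-\log\mathbb E_Qe^F. \tag{2}$$
We also use the prime number theorem and two further results.

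**Fact 1** (Micciancio and Regev [12, Lemma 3.3]). Let a lattice $\Lambda$ of rank $r$ contain $r$ linearly independent vectors of length at most $\ell$, and let $\Lambda^*$ be its dual. If $\delta>0$ and $s\ge\ell^2\log(2r(1+1/\delta))$, then $\sum_{y\in\Lambda^*\setminus\{0\}}e^{-s\|y\|^2}\le\delta$.

**Fact 2** (Nair [15]). For $Y\ge7$, $\operatorname{lcm}(1,\dots,Y)\ge2^Y$.

## 3 System Overview

The outsider sees $W$ exactly and tests whether user 1 contributed data. Under $P$, user 1 has gradient $x\ne0$. Under $Q$, she has rated nothing, so her gradient is zero and her signs are fair. The other users are the same under both laws.

For an observation $O$, write $K(O)=\mathrm{KL}(P_O\|Q_O)$. We let $k\to\infty$ and allow all other parameters to depend on $k$. Except in Lemma 1 and Proposition 1, we assume the following.

- **(A1)** $\lambda_v=0$, and each $x_i$ is the same in all iterations.
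- **(A2)** $\eta\xi\to0$, where $\xi=\max_{i\ge2}\|x_i\|_\infty$.
- **(A3)** $\nu\ge\log^9k$.

Constant gradients describe linear losses. They also describe matrix factorization on *any* dataset, with given initial profiles, in the limit $\gamma\to0$. Indeed, the profiles move by $O(\gamma)$ and the clipped gradients are continuous in them. There are finitely many report sequences, each of positive probability, and the map from reports to $W$ does not involve $\gamma$. So $K(W)$ converges to its value under (A1). The correction factor $1/k^2$ of [1] moves the algorithm toward this limit, though we do not claim that it is small enough.

Assumption (A2) holds for all datasets if $\epsilon=o(k)$. It holds for every $\epsilon$ in the *canary case* $\xi=0$, which is the usual setting of privacy audits.

***Definition 1.*** Let $\kappa=\eta^2\|x\|^2/(nD)$. The *effective number of iterations* is $k_{\rm eff}=2K(W)/\kappa$.

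To see the scale, replace each tally by a Gaussian vector with the same mean and covariance $\nu I$. One tally then has divergence $\kappa/2$, all tallies together have $k\kappa/2$, and $W$ has $G\kappa/2$. The Gaussian prediction is therefore $k_{\rm eff}=G$. We will often use $\kappa\le1/n\le1/\nu$.

TABLE 2. Asymptotic leakage under (A1)–(A3)

| Schedule $w_t$ | Gaussian noise | Binary mechanism | Further condition |
|---|---|---|---|
| $1/t$ | $\frac6{\pi^2}\log^2k$ | $C_*k/\log k$ | $\nu=o(k^2)$ |
| $1/t$ | $\frac6{\pi^2}\log^2k$ | $\frac6{\pi^2}\log^2k$ | $\nu\ge Ck^2\log k$ |
| $2^{-\lfloor\log_2t\rfloor}$ | $\frac12\log_2^2k$ | $\frac12\log_2^2k$ | $\epsilon=O(1)$ |
| $1/\sqrt t$ | $4k/\log k$ | $\approx0.84\,k$ | none |

## 4 Leakage of the Final Item Profiles

### 4.1 A Simple Decoder for Prime Iterations

For a prime $p>\sqrt k$, let $T_p=\{p,2p,\dots,yp\}$ with $y=\lfloor k/p\rfloor$. These blocks are pairwise disjoint. For $w_t=1/t$, we have $W_{T_p}=\sum_{j\le y}S_{pj}/j$.

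***Lemma 1.*** Let $\lambda_v=0$ and $w_t=1/t$. For every dataset and every $\gamma>0$, $W$ determines the integer vector $y!\,W_{T_p}$ modulo $p$.

*Proof.* We have $pW=W_{T_p}+p\sum_{p\nmid t}S_t/t$, and all denominators on the right are coprime to $p$. Multiply by $y!$ and reduce modulo $p$. □

In particular, if $n<k/4$, the final model reveals $S_p$ exactly for every prime $p\in(k/2,k]$. For larger $n$ a residue may wrap around, so we use a periodic test statistic.

Fix a block $T$ and $\omega\ge0$. Let $\psi(u)=\sin(\omega u)/\omega$, with $\psi(u)=u$ if $\omega=0$. For $t\in T$, let $W^{(t)}$ be $W_T$ with user 1's report at time $t$ deleted, her earlier reports drawn under $P$, and her later reports drawn under $Q$.

***Lemma 2.*** Suppose that constants $\mu_c$ and $\rho\in(0,1]$ satisfy
$$\psi(w_t)\,\mathbb E\cos\big(\omega(W_c^{(t)}-\mu_c)\big)\ge\rho w_t\quad\text{for all }t\in T\text{ and all }c. \tag{3}$$
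Put $\beta=\rho\eta A/(nB)$, $v=\rho^2\kappa G$ and $F=\beta\sum_cx_c\psi(W_{T,c}-\mu_c)$. Then $\mathbb E_PF-\mathbb E_QF\ge v$, the variance of $F$ is at most $v$ under both laws, and
$$K(F)\ge v\big(1-\tfrac12e^{2\sqrt{v/\nu}}\big).$$

*Proof.* Switch user 1's reports from $Q$ to $P$ one at a time. We have $\psi(u+w)-\psi(u-w)=2\psi(w)\cos\omega u$. So the switch at time $t$ changes $\mathbb E\psi(W_{T,c}-\mu_c)$ by $\eta x_c/D$ times the left side of (3). The mean of $F$ therefore rises by at least $\beta\rho\eta\|x\|^2A/D=v$.

Now expose the independent reports one at a time. Since $\psi$ is 1-Lipschitz, deleting a report $Z$ of iteration $t$ changes $F$ by at most $\beta w_t|\langle x,Z\rangle|$. The corresponding martingale difference has conditional variance at most $\beta^2w_t^2\|x\|^2/D$. These bounds sum to $v$.

Each difference is also at most $2\beta\|x\|\le2\sqrt{v/\nu}$ in absolute value. Hence $\log\mathbb E_Qe^{F-\mathbb E_QF}\le\frac v2e^{2\sqrt{v/\nu}}$, and (2) finishes the proof. □

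### 4.2 Schedules with Short Relations

The decoder works because a small change in $S_p$ cannot be cancelled by changing the other tallies. We now show that when enough cancellations are available, $W$ leaks only what its size reveals.

***Definition 2.*** For $\ell\ge1$, a block is *$\ell$-spanned* if its relation lattice $\Lambda=\{z\in\mathbb Z^T:\langle z,w\rangle=0\}$ contains $h-1$ linearly independent vectors of Euclidean length at most $\ell$.

The rescaled weights of such a block are rational. In Lemmas 3 and 4, the block is $\ell$-spanned and
$$\nu\ge C_1\ell^2\log(2+M) \tag{4}$$
for a sufficiently large absolute constant $C_1$.

***Lemma 3.*** For each $t\in T$, take $N_t\in[\nu/2,2\nu]$ fair signs of weight $w_t$, all independent. Let $R$ be their weighted sum and $\sigma^2=\sum_tN_tw_t^2$. Then each sign $b$ of weight $w_t$ satisfies
$$\big\|\mathbb E[b\mid R]-w_tR/\sigma^2\big\|_2\le Cw_t/\sigma^2+M^{-5}.$$

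*Proof.* Note that $\nu/2\le\sigma^2\le2M$. Fix a possible value $z$ of $R$ with $|z|\le\sigma^2/2$.

*Tilting.* Since $\tanh u\ge u/2$ on $[0,1]$, some $\theta$ with $|\theta|\le2|z|/\sigma^2\le1$ solves $\sum_sN_sw_s\tanh(\theta w_s)=z$. Tilt the law by $e^{\theta R}$, and write $\tilde{\mathbb E}$ for the tilted expectation. The signs remain independent, with means $m_s=\tanh(\theta w_s)$. Their conditional law given $R=z$ is unchanged.

Let $\alpha\in(0,1]$ generate the group $\sum_sw_s\mathbb Z$. Then $R-z\in2\alpha\mathbb Z$, and Fourier inversion gives
$$\mathbb E[b\mid R=z]-m_t=\frac{I(b-m_t)}{I(1)},\qquad I(H)=\int_{|a|\le1/(2\alpha)}\tilde{\mathbb E}\big[He^{i\pi a(R-z)}\big]\,da. \tag{5}$$

*The range $|a|>1/4$.* A sign of weight $w_s$ contributes a factor of squared modulus $1-(1-m_s^2)\sin^2(\pi aw_s)$. After setting aside the sign $b$, both integrands in (5) are at most
$$2e^{-c_0\nu\operatorname{dist}(aw,\mathbb Z^T)^2}\le2\sum_{j\in\mathbb Z^T}e^{-c_0\nu\|aw-j\|^2}.$$
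Group the vectors $j$ into cosets of $\mathbb Z^T\cap\mathbb Rw=\mathbb Z\,w/\alpha$. Projection onto $w^\perp$ sends distinct cosets to distinct points $y\in\Lambda^*$.

Summing over one coset unfolds the integral into the real line, so that coset contributes at most $Ce^{-c_0\nu\|y\|^2}$. For $y=0$, the unfolded range avoids $[-1/4,1/4]$, and the contribution is at most $Ce^{-c_0\nu}$. By Fact 1 and (4), the whole range contributes at most $M^{-20}$.

*The range $|a|\le1/4$.* Let $\chi_s(u)=e^{-im_su}(\cos u+im_s\sin u)$. For $|u|\le\pi/4$,
$$\log\chi_s(u)=-(1-m_s^2)u^2/2+O(|u|^3),\qquad\chi_s'(u)/\chi_s(u)=-(1-m_s^2)u+O(u^2).$$
Put $\varphi(a)=\prod_s\chi_s(\pi aw_s)^{N_s}$ and $\tilde\sigma^2=\sum_sN_sw_s^2(1-m_s^2)$, which is of order $\sigma^2$. Then
$$|\varphi(a)|\le e^{-c_0\sigma^2a^2},\qquad\big|\varphi(a)-e^{-\pi^2\tilde\sigma^2a^2/2}\big|\le C\sigma^2|a|^3e^{-c_0\sigma^2a^2}.$$
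It follows that $I(1)\ge c_0/\sigma$.

The integrand of the numerator is $\varphi(a)\,[\,i\pi(1-m_t^2)w_ta+O(w_ta^2)\,]$. The linear term integrates to zero against the Gaussian. Hence $|I(b-m_t)|\le Cw_t\sigma^{-3}+M^{-20}$.

*Conclusion.* We have $m_t=\theta w_t+O(w_t|\theta|^3)$ and $z/\sigma^2=\theta+O(|\theta|^3)$. So (5) gives
$$\mathbb E[b\mid R=z]=\frac{w_tz}{\sigma^2}+O\Big(\frac{w_t}{\sigma^2}+\frac{w_t|z|^3}{\sigma^6}+M^{-19}\Big).$$
Take the $L^2$ norm and use $\|R^3\|_2\le C\sigma^3$. The event $|R|>\sigma^2/2$ has probability at most $2e^{-\sigma^2/8}\le M^{-40}$. By Hölder's inequality it contributes $O(M^{-10})$. □

***Lemma 4.*** In the canary case, put $\delta=\sqrt{(\log M)/\nu}$.

(a) If $h\kappa\le1$, then $K(W_T)\le\frac12\big[(1+C\delta)\sqrt{\kappa G}+Ch\kappa\big]^2$.

(b) For every $\eta$, the total variation distance between the two laws of $W_T$ is at most $C\eta\sqrt{G/\nu}$.

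*Proof.* (a) Expectations are under $Q$. Let $N_{tc}$ count the reports on entry $c$ in iteration $t$. We bound the divergence of the larger observation $O=(W_T,N)$.

The likelihood ratio of all reports is $\prod_t(1+\eta\langle x,Z_{1t}\rangle)$. Under $Q$, the users are exchangeable within each iteration. So the likelihood ratio of the tallies and counts is
$$\prod_{t\in T}(1+X_t),\qquad X_t=\frac\eta n\langle x,S_t\rangle,\quad\mathbb EX_t=0,\quad\mathbb EX_t^2=\kappa. \tag{6}$$
Let $1+f$ be its conditional expectation given $O$, and let $f_1=\mathbb E[\sum_tX_t\mid O]$. Then
$$\|f-f_1\|_2^2\le(1+\kappa)^h-1-h\kappa\le(h\kappa)^2.$$

Put $g=\frac{\eta A}{nB}\langle x,W_T\rangle$, so that $\|g\|_2^2=\kappa G$. We have
$$f_1-g=\frac\eta n\sum_cx_cE_c,\qquad E_c=\mathbb E\Big[\sum_tS_{tc}\,\Big|\,W_{T,c},N\Big]-\frac ABW_{T,c}.$$
Given $N$, the $S_{tc}$ are independent sums of fair signs, so the $E_c$ are independent and centered. Thus $\|f_1-g\|_2^2=(\kappa/\nu)\|E_1\|_2^2$.

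By Chernoff's bound, with probability at least $1-M^{-10}$ all $N_{t1}$ lie in $\nu(1\pm6\delta)$. For such counts, $\sum_tN_{t1}w_t/\sigma^2=(1+O(\delta))A/B$. Summing Lemma 3 over all signs bounds the conditional $L^2$ norm of $E_1$ by
$$C(\delta\sqrt{\nu B}+1)A/B\le C\delta\sqrt{\nu G}.$$
The remaining counts contribute $O(M^{-2})$ by Hölder's inequality, because $\|E_1\|_4\le C\sqrt M$. Hence $r=f-g$ satisfies
$$\|r\|_2\le C\delta\sqrt{\kappa G}+h\kappa.$$

The variable $g$ is a sum of independent symmetric terms, each bounded by $\|g\|_2/\sqrt\nu$. So $\mathbb Eg^4\le4\|g\|_2^4$ and $\mathbb E|g|^3\le2\|g\|_2^3$. For $f\ge-1$,
$$(1+f)\log(1+f)-f\le\tfrac12f^2\big(1+\min(1,|f|)\big)\le\tfrac12f^2+4|g|^3+2r^2.$$
Therefore $K(O)\le\frac12(\|g\|_2+\|r\|_2)^2+8\|g\|_2^3+2\|r\|_2^2$. Since $\|g\|_2^2\le h\kappa$, this proves (a).

(b) Switch user 1's reports one at a time. For the switch at time $t$, delete her other reports and reveal everyone's choice of entries. Neither operation decreases the distance.

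Suppose she chose entry $c$. The distance is then at most $\frac\eta2\mathbb E|\mathbb E[b\mid R]|$, where $b$ is her sign and $R$ is the weighted sum on that entry. The counts lie in $[\nu/2,2\nu]$ except with probability $M^{-10}$. So Lemma 3 bounds the distance by $C\eta(w_t/\sqrt{\nu B}+M^{-5})$. Sum over $t$. □

The next lemma removes the restriction to the canary case. It uses the privacy blanket of Balle et al. [11].

***Lemma 5.*** For every schedule, $K(W)\le K'(W)+o(\kappa)$, where $K'$ refers to the canary case with some $n'=(1-o(1))n$ users.

*Proof.* Each report of a user $i\ge2$ is a mixture that equals a fair report with probability $1-\eta\xi$. Condition on the mixture indicators and use convexity of KL divergence.

Let $n'=\lfloor(1-\eta\xi-n^{-1/4})n\rfloor$. By Hoeffding's inequality, except with probability $ke^{-2\sqrt n}$, every iteration has at least $n'-1$ fair reports from these users. In that case $W$ is the canary sum for $n'$ users, plus an independent term with the same law under $P$ and $Q$.

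Otherwise, we bound the divergence by that of user 1's own reports, which is at most $kn\kappa$. By (A3), $k^2ne^{-2\sqrt n}\to0$. □

Passing from $n$ to $n'$ changes $\kappa$ and $\nu$ by factors $1+o(1)$, which affects no estimate below. We may therefore prove all upper bounds in the canary case.

***Theorem 1.*** Let $\{1,\dots,k\}$ be $\ell$-spanned, with $\nu\ge C\ell^2\log(\nu k)$ for a large absolute constant $C$. If $k^2\kappa=o(G)$, and in particular if $\epsilon=O(1)$, then $k_{\rm eff}=(1+o(1))G$.

*Proof.* If $\epsilon=O(1)$, then $k^2\kappa\le\epsilon^2/(4n)\to0$. In general, $G\le k$ gives $\kappa G\le k\kappa\to0$. Lemma 4(a) gives the upper bound. Lemma 2, with $\omega=0$ and $\rho=1$, gives the lower bound. □

### 4.3 The Harmonic Schedule

For $w_t=1/t$, the obvious relations $te_t-e_1$ have length of order $t$. Once the multiples of very large prime powers are removed, there are far shorter ones.

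Let $Y=\lceil\log_2k\rceil$, and let $\mathcal Q$ consist of $1$ and all prime powers up to $k/Y$. Define
$$T_0=\{t\le k:\text{every prime power dividing }t\text{ is in }\mathcal Q\}\ \cup\ \{qy:q\in\mathcal Q,\ y\le Y\}.$$

***Lemma 6.*** For large $k$, the block $T_0$ with weights $1/t$ is $2Y^3$-spanned.

*Proof.* If $t=q_1\cdots q_r$ is a product of coprime prime powers and $a$ is an integer, partial fractions give integers $a_i$ with
$$\frac at=a_0+\sum_{i=1}^r\frac{a_i}{q_i},\qquad|a_i|\le\frac{q_i}2\ \ (i\ge1),\qquad|a_0|\le\frac{|a|}t+\frac r2. \tag{7}$$
Let $L=\operatorname{lcm}(1,\dots,Y)$, so that $L\ge k$ by Fact 2. Apply (7) with denominator $L$. Every integer $a$ with $|a|\le2L$ then has an expansion
$$\frac aL=\sum_{y\le Y}\frac{b_y(a)}y,\qquad b_y(a)\in\mathbb Z,\qquad\sum_y|b_y(a)|\le Y^2.$$
For $q\in\mathcal Q$, put $z(q,a)=\sum_yb_y(a)e_{qy}$. Its inner product with $(1/t)_t$ is $a/(qL)$.

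The following vectors are therefore relations:

1. $ye_{qy}-e_q$, for $q\in\mathcal Q$ and $y\le Y$.
2. $z(q,q)-z(1,1)$, for $q\in\mathcal Q$.
3. $e_t-z(1,a_0)-\sum_iz(q_i,a_i)$, for $t=q_1\cdots q_r\le k$ with all $q_i\in\mathcal Q$, where the $a_i$ come from (7) with $a=L$.

In the third family, $r\le Y$ and all $|a_i|\le2L$. So every listed vector has length at most $1+(Y+1)Y^2\le2Y^3$.

Let $\theta\in\mathbb R^{T_0}$ be orthogonal to all of them. The first family gives $\theta_{qy}=\theta_q/y$, and hence $\langle z(q,a),\theta\rangle=\theta_qa/L$. The second then gives $\theta_q=\theta_1/q$. The third gives $\theta_t=\theta_1/t$ for all remaining $t$. The orthogonal complement of the listed relations is thus one-dimensional. □

***Theorem 2.*** Assume (A1)–(A3), and let $w_t=1/t$.

(i) If $\nu=o(k^2)$, then $k_{\rm eff}=(C_*+o(1))\,k/\log k$.

(ii) If $\nu\le10^{-3}k^2\log k$, then $k_{\rm eff}\ge k^{2/3}$ for large $k$.

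(iii) If $\nu\ge Ck^2\log k$ for a large absolute constant $C$, then $k_{\rm eff}=(6/\pi^2+o(1))\log^2k$.

*Proof.* For fixed $y$, the prime number theorem gives
$$\#\{p:\lfloor k/p\rfloor=y\}=\frac{1+o(1)}{y(y+1)}\cdot\frac k{\log k}. \tag{8}$$

*Lower bound in (i).* Fix $y_0$. For each prime with $1\le y=\lfloor k/p\rfloor\le y_0$, apply Lemma 2 to $T_p$ with $\omega=2\pi y!/p$ and $\mu_c=\mathbb E_QW_{T_p,c}$. By Lemma 1, the resulting statistic $F_p$ is a function of $W$.

We have $\mathbb E(W_c^{(t)}-\mu_c)^2\le\nu B+A^2$ and $\omega^2\nu\to0$. So (3) holds with $\rho=1-o(1)$, and $K(F_p)\ge(1-o(1))\kappa G_y/2$.

The $F_p$ depend on disjoint blocks, so they are independent under both laws and their divergences add. Apply (8), and then let $y_0\to\infty$.

*Upper bound in (i).* Partition $\{1,\dots,k\}$ into the blocks $T_p$ with $p>k/Y$, the block $T_0$, and singletons. The block sums are independent and determine $W$. So $K(W)$ is at most the sum of their divergences.

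Each singleton is a multiple of a prime power $p^e>k/Y$ with $e\ge2$. There are $O(Y\sqrt k)$ such indices. By (6), each contributes at most $\kappa$, which is negligible in total.

A block $T_p$ has size $y<Y$ and is $(Y+1)$-spanned by the relations $je_{pj}-e_p$. Also $Y^2\kappa\le Y^2/\nu\to0$. Lemma 4(a) gives $K(W_{T_p})\le(1+o(1))\kappa G_y/2$, uniformly in $p$.

For $2^i\le Y$, there are $O(2^{-i}k/\log k)$ primes with $2^i\le k/p<2^{i+1}$, and each has $G_y=O((i+1)^2)$. By (8) and dominated convergence, the blocks $T_p$ contribute at most $(C_*+o(1))\kappa k/(2\log k)$.

It remains to show that $K(W_{T_0})=o(\kappa k/\log k)$. Lemma 6 and (A3) imply (4) for $T_0$, and this block has $G\le(1+\log k)^2$. If $k\kappa\le\log^{-2}k$, Lemma 4(a) gives
$$K(W_{T_0})\le C(\kappa\log^2k+k^2\kappa^2)=o(\kappa k/\log k).$$

Suppose instead that $k\kappa>\log^{-2}k$. Let $\mathcal L$ be the likelihood ratio of $W_{T_0}$, and let $\tau=\mathbb E_Q(\mathcal L-1)_+$ be the total variation distance. Lemma 4(b) gives $\tau\le C\log^{-7/2}k$, and (6) gives $\mathbb E_Q(\mathcal L-1)^2\le e^{k\kappa}-1$. Now
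$$\mathcal L\log\mathcal L-\mathcal L+1\le(1-\mathcal L)_++(\mathcal L-1)_+\log\mathcal L.$$
Jensen's inequality for the probability measure $(\mathcal L-1)_+\,dQ/\tau$ yields
$$K(W_{T_0})\le\tau+\tau\log\Big(1+\frac{e^{k\kappa}-1}\tau\Big)\le\tau k\kappa+\tau\log\frac e\tau.$$
The first term is $o(k\kappa/\log k)$. The second is $o(\log^{-3}k)$, which is also $o(k\kappa/\log k)$. This proves (i).

*Part (ii).* For a prime $p\in(k/2,k]$, apply Lemma 2 to $T=\{p\}$ with $\omega=2\pi/p$. At frequency $\omega$, the characteristic function of one entry of one report has real part at least $1-\omega^2/(2D)\ge e^{-\omega^2/D}$. Hence $|\mathbb Ee^{i\omega W_c^{(p)}}|\ge e^{-\nu\omega^2}$.

Choose $\mu_c$ to cancel the phase. Then (3) holds with $\rho=\psi(1)e^{-\nu\omega^2}$, and $\rho^2\ge(1-o(1))e^{-32\pi^2\nu/k^2}\ge k^{-0.32}$. Summing over these primes gives $k_{\rm eff}\ge c_0k^{0.68}/\log k$.

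*Part (iii).* The relations $te_t-e_1$ make the schedule $(k+1)$-spanned, and $k^2\kappa\le k^2/\nu\to0$. Theorem 1 applies, with $G=G_k=(6/\pi^2+o(1))\log^2k$. □

## 5 Other Schedules and Regularization

**Rounding the learning rates.** Let $\tilde w_t=2^{-\lfloor\log_2t\rfloor}$, so that $1/t\le\tilde w_t<2/t$. This change leaves the local privacy guarantee untouched.

***Corollary 1.*** If $\epsilon=O(1)$, the schedule $\tilde w$ has $k_{\rm eff}=(\frac12+o(1))\log_2^2k$. In the canary case with $\kappa k/\log k\to\infty$, the total variation distance between the two laws of $V^k$ tends to $1$ for the schedule $1/t$ and to $0$ for $\tilde w$.

*Proof.* For each $t<k$, either $e_t-e_{t+1}$ or $e_t-2e_{t+1}$ is a relation for $\tilde w$. So the schedule is $\sqrt5$-spanned. It has $A=\log_2k+O(1)$ and $B\to2$. Theorem 1 and Lemma 4(b) give both claims about $\tilde w$.

For the schedule $1/t$, the hypothesis forces $\nu\le1/\kappa=o(k)$. Sum the statistics $F_p$ from the proof of Theorem 2(i) over the primes in $(k/2,k]$. By Lemma 2, the means of this sum differ by at least some $v\to\infty$, and both variances are at most $v$. Chebyshev's inequality separates the two laws. □

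The second claim applies, for example, when $D$, $x$ and the per-iteration budget $\epsilon/k$ are fixed and $n=\lceil\sqrt k\rceil$.

**Square-root decay.** The other standard schedule exposes a constant fraction of the run.

***Corollary 2.*** For $w_t=1/\sqrt t$,
$$\frac{k_{\rm eff}}k\to\frac6{\pi^2}\sum_{y\ge1}G_y\Big(\frac1{y^2}-\frac1{(y+1)^2}\Big)\approx0.84.$$

*Proof.* The square roots of the squarefree integers $r$ are linearly independent over $\mathbb Q$. So $W$ is equivalent to the family of sums $\sum_{j\le y}S_{rj^2}/j$, where $y=\lfloor\sqrt{k/r}\rfloor$.

For fixed $y$, there are $(6/\pi^2+o(1))\,k\,(y^{-2}-(y+1)^{-2})$ such blocks. By Lemmas 2 and 4(a), each contributes $(1+o(1))\kappa G_y/2$. The blocks with $y>y_0$ contain at most $2k/y_0$ indices, and by (6) each index contributes at most $\kappa$. Let $y_0\to\infty$. □

**Regularization.** Theorem 2 needs $\lambda_v=0$, because an arbitrarily small regularizer can destroy every short relation.

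***Proposition 1.*** Let $\gamma_t=\gamma/t$, and let $2\lambda_v\gamma=r/s$ in lowest terms with $s>2n$. Then, for every dataset, $V^k$ determines $S_1,\dots,S_k$.

*Proof.* By (1), the weight of $S_t$ is proportional to $\hat w_t=t^{-1}\prod_{j=t+1}^k(1-r/(sj))$. Hence $\hat w_{t+1}/\hat w_t=st/(s(t+1)-r)$, whose denominator is coprime to $s$.

If $z$ is an integer relation with first nonzero entry $z_t$, dividing by $\hat w_t$ shows that $s$ divides $z_t$. Entries of two possible tallies differ by at most $2n<s$. So distinct tally sequences give distinct models. □

The values $\lambda_v=10^{-8}$ and $n<1.4\times10^5$ used in [1] meet this condition whenever $1/\gamma$ is an integer.

## 6 Related Work

Feldman et al. [3] showed that hiding the iterates can amplify privacy. Chourasia et al. [4] and Altschuler and Talwar [5] obtained bounds that stop growing with $k$ under convexity assumptions. These results use Gaussian noise and allow nonlinear losses, which ours do not.

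Steinke et al. [6] proposed the linear-loss calculation as a guide to last-iterate leakage. They and Annamalai [7] also constructed examples that store the whole trajectory in the final model. In Theorem 2 the loss is linear and the storage is done by a standard learning rate. We also determine the amount stored to first order.

Mironov [8] showed that low-order bits can break the floating-point Laplace mechanism. The effect studied here is also arithmetic, but it violates no guarantee stated in [1]. Binomial and discrete Gaussian noise are known to give nearly Gaussian privacy for each aggregate [9], [10]. Theorem 2 shows that this similarity need not extend to weighted sums of aggregates.

The principle that short relations make an integer combination smooth comes from lattice cryptography [12], [13]. It also appears in the local limit theorem of Kuperberg, Lovett and Peled [14]. Lemma 3 combines it with exponential tilting to obtain a conditional-mean estimate.

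Bleicher and Erdős [16] used large prime denominators to count the distinct subsums of the harmonic series; see also Bettin et al. [17]. Lemma 1 is this classical observation. Conlon et al. [18] and Liu and Sawhney [19] used random sums of unit fractions to count representations of a given rational. These works count values or representations, whereas Theorem 2 measures what the sum reveals about a bias in its terms. We are not aware of an earlier result on that quantity.

## 7 Conclusion

Under (A1)–(A3) and $\nu=o(k^2)$, the exact final model of one-bit matrix factorization with learning rate $\gamma/t$ exposes $(C_*+o(1))k/\log k$ of its $k$ iterations. The Gaussian value, of order $\log^2k$, returns when each entry receives order $k^2\log k$ reports per iteration. For a bounded total budget, it also returns when the learning rates are rounded to powers of two.

The results are asymptotic and concern exact arithmetic, which for the schedule $1/t$ takes order $k$ bits per entry. We make no claim about fixed-precision implementations. The exact leakage for bounded $\nu$, and for step sizes large enough to change the gradients, remains open.
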